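# BLOCKWISE RESIDUAL BETTING: BEATING THE REFERENCE POLICY AT A HORIZON-FREE 1/N RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study episodic learning from a single terminal loss, with a reference policy available for roll-outs. Daumé, Langford and Sharaf (2018) guarantee that, when costs are realizable in a class $\mathcal F$, a learner eventually does as well as the reference. We compete with a better policy: the reference after a regularized improvement step of any size $\eta\ge1$. Given the reference's action probabilities, our algorithm has excess loss $O(\eta^2\min\{H,\eta\log N\}\log|\mathcal F|/N)$ after $2N$ episodes of length $H$. The rate is $1/N$, stays bounded as $H$ grows, and involves neither the number of actions nor a coverage coefficient. Without realizability, the bound gains an explicit approximation term. A lower bound matches the rate up to logarithmic factors. A second pair of nearly matching bounds covers deterministic references.

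## 1 INTRODUCTION

Interactive learning systems rarely start from nothing. A translation or dialogue system begins with a pretrained policy, makes a long sequence of decisions, and is told only how good the finished output was. The purpose of collecting this feedback is to end up with something better than the initial policy.

Learning to search approaches this problem by following the learned policy for a while and then letting a *reference policy* $\rho$ finish the episode. The main theorem for RESLOPE (Daumé et al., 2018, Theorem 1) states that, if costs are realizable,

$$\mathrm{Regret}(\bar\pi)\le \mathrm{Regret}(\rho)+\epsilon_{\rm CB}(N)/N+\epsilon_{\rm approx}.$$

Here $\epsilon_{\rm CB}$ is the regret of a contextual bandit algorithm, and $\epsilon_{\rm approx}$ vanishes at an unspecified rate. With $K$ actions and a cost class $\mathcal F$, the analysis of Ross & Bagnell (2014) gives an excess loss of order $H\sqrt{K\log|\mathcal F|/N}$ for a reduction of this type. The benchmark is the policy we already had, the rate is $N^{-1/2}$, and the bound grows with the horizon.

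We give an algorithm, BLOCKWISE RESIDUAL BETTING (BRB, §3), that improves all three. Let $\pi^\eta$ be the result of an exact proximal improvement step of size $\eta$ from $\rho$ (§2.1). With realizable costs, BRB returns a policy $\hat\pi$ such that

$$\mathrm{Regret}(\hat\pi)\le \mathrm{Regret}(\pi^\eta)+O\!\left(\frac{\eta^2\min\{H,\eta\log N\}\log(3|\mathcal F|/\delta)}{N}\right)\tag{1}$$

with probability at least $1-\delta$. The policy $\pi^\eta$ is never worse than $\rho$. It can be better by a constant, and it can concentrate on states that $\rho$ reaches with probability $2^{-\Omega(\eta/\log\eta)}$. Our full theorem (§3.3) assumes no realizability.

The returned policy reweights the action probabilities of $\rho$, so we need to be able to evaluate them, as we can for a pretrained model. With this access, matching $\rho$ is trivial, and the content of (1) lies in the stronger benchmark. In §4 we show that (1) is optimal up to logarithms. We also show that if the reference is seen only through the losses of its roll-outs, the rate $H\sqrt{K\log|\mathcal F|/N}$ is unimprovable up to logarithms.

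## 2 PROBLEM FORMULATION AND BACKGROUND

The environment is an unknown MDP with finitely many states, $K$ actions and horizon $H$. States encode the time step. An episode starts at a random state, produces a trajectory $(s_1,a_1,\dots,s_H,a_H)$, and then reveals a loss $L\in[0,1]$ whose law depends on $(s_H,a_H)$. There are no resets. Bandit structured prediction is the special case of deterministic transitions.

Write $P_\pi$ for the trajectory law of a policy $\pi$, $J(\pi)=\mathbb E_\pi L$, and $\mathrm{Regret}(\pi)=J(\pi)-\min_{\pi'}J(\pi')$. The reference $\rho$ is a Markov policy. Its expected final losses are $Q^\rho(s,a)$ and $V^\rho(s)$, and its advantage is $A=Q^\rho-V^\rho$. For a Markov policy $\pi$, telescoping gives the performance difference identity (Kakade & Langford, 2002):

$$V^\pi(s)-V^\rho(s)=\mathbb E_\pi\Big[\sum_{k\ge h}A(s_k,a_k)\,\Big|\,s_h=s\Big].\tag{2}$$

The learner has a finite class $\mathcal F$ of cost predictors $f(s,a)\in[-1,1]$. Costs are *realizable* if some $f\in\mathcal F$ equals $A$ up to an additive function of the state. The RESLOPE analysis likewise identifies predicted costs with $A$.

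We write $\mathrm{hel}^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. The letter $c$ denotes positive absolute constants.

### 2.1 IMPROVEMENT RULES

An *improvement rule* $G$ maps a state $s$ and a cost vector $u\in[-1,1]^K$ to a distribution over actions. A predictor $f$ defines the policy $\pi_f(s)=G(s,f(s,\cdot))$. Our benchmark is $\pi_A$, the rule applied to the true advantages.

Let $\mu$ be a known exploration policy. The rule is **$\Lambda$-smooth** for $\mu$, where $\Lambda\ge1$, if

$$\mathrm{hel}^2\big(G(s,u),G(s,u')\big)\le\Lambda^2\,\mathrm{Var}_{\mu(s)}(u-u')\quad\text{for all }s,u,u'.\tag{3}$$

It has **budget** $b\ge1$ if $G(s,u)$ is always supported within the support of $\rho(s)$ and, from every state,

$$\mathbb E_{\pi_A}\Big[\sum_{k\ge h}\mathrm{KL}\big(\pi_A(s_k)\,\|\,\rho(s_k)\big)\,\Big|\,s_h=s\Big]\le b.\tag{4}$$

We consider three rules, each with a step size $\eta\ge1$.

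*Proximal:* $G(s,u)$ minimizes $\eta\langle p,u\rangle+\mathrm{KL}(p\|\rho(s))+\frac12\chi^2(p\|\rho(s))$ over distributions $p$. The regularizer is that of Huang et al. (2025). The policy $\pi^\eta$ in (1) is $\pi_A$ for this rule.

*Softmax:* $G(s,u)(a)\propto\rho(a|s)e^{-\eta u(a)}$. This is the natural policy gradient step, also used in controlled decoding (Mudgal et al., 2024).

*Safe greedy:* $G(s,u)(a)\propto\rho(a|s)+(e^{\eta v(a)}-1)^2/K$, where $v(a)=(\langle\rho(s),u\rangle-u(a))_+$. This rule can leave the support of $\rho$, so it can improve a deterministic reference.

**Lemma 1.** *All three rules satisfy $J(\pi_A)\le J(\rho)$. Moreover:*

1. *The proximal rule is $\eta$-smooth for $\mu=\rho$. The softmax rule is $\sqrt\kappa\,\eta$-smooth for $\mu=\rho$ if all nonzero probabilities of $\rho$ are at least $1/\kappa$. Both have budget $\eta$ and satisfy $J(\pi_A)\le J(\rho)-\mathrm{KL}(P_{\pi_A}\|P_\rho)/\eta$.*
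2. *The safe greedy rule is $\sqrt{8K}\,\eta$-smooth for uniform $\mu$. As $\eta\to\infty$, its policy $\pi_A$ converges to a policy $\pi^+$ that is greedy for $A$.*

The proof is in Appendix A.

## 3 PROPOSED APPROACH

Imagine a cook adjusting a house recipe with hundreds of steps, who hears one verdict per dish. Testing one step per dish is slow. If the adjustments are mild, however, the ordinary variation in following the recipe already covers a long stretch of them, and one verdict can test the whole stretch. The number of stretches depends on how far the cook departs from the recipe in total, and not on its length.

BRB applies this idea to episodes. The improved policy moves away from $\rho$ only where doing so lowers the expected loss, and the loss can fall by at most one. This is why the budget in Lemma 1 does not depend on $H$.

### 3.1 KEY IDEA: BETTING ON THE RESIDUAL OF A BLOCK

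We cut each episode into *blocks* and train on one of the first $B$. There are two modes.

- **Single deviation.** Every step is a block, $B=H$, and $\mu$ is arbitrary.
- **Multiple deviations.** The rule has budget $b$, $\mu=\rho$, and $B=\min\{H,\lceil6b\rceil\lceil\log_2N\rceil\}$. A block ends when its likelihood ratio between the learner and $\rho$ leaves $[e^{-5},e^5]$.

Given positive weights $q$ on $\mathcal F$, Algorithm 1 reads a trajectory one step at a time. It averages the predictors that are still *active* to obtain a cost vector $u_h$. Each active predictor bets that its disagreement $g_h^f$ with this average is correlated with the residual loss $L-u_h(a_h)$. The policy $\pi^q$ is the history-dependent policy that draws $a_h\sim p_h$.

---

**Algorithm 1** Roll-in policy and block statistics for weights $q$

Initialize $\mathcal F_1=\mathcal F$, $j=1$ and $Z=1$. Initialize all $W^f$ to $1$ and all $M^f_j,C^f_j$ to $0$. A ratio with zero denominator is read as $\infty$.

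For $h=1,\dots,H$:

1. Assign step $h$ to block $j$. Let $u_h$ be the $q$-weighted average of $f(s_h,\cdot)$ over $f\in\mathcal F_h$, or $0$ if $\mathcal F_h$ is empty. Let $p_h=G(s_h,u_h)$.
2. Read $a_h$, and multiply $Z$ by $p_h(a_h)/\mu(a_h|s_h)$.
3. For each $f\in\mathcal F_h$, let $g^f_h$ be $f(s_h,\cdot)-u_h$ minus its mean under $\mu(s_h)$. Add $g^f_h(a_h)$ to $M^f_j$. Add $\mathrm{Cov}_{\mu(s_h)}(u_h,g_h^f)$ to $C^f_j$. Multiply $W^f$ by $\pi_f(a_h|s_h)/p_h(a_h)$.
4. Let $\mathcal F_{h+1}=\{f\in\mathcal F_h:|\log W^f|\le1\}$.
5. In single-deviation mode, or if $|\log Z|>5$, end the block: increase $j$ by one, reset $Z=1$, and empty $\mathcal F_{h+1}$ if $j>B$.
6. If the block did not end, remove from $\mathcal F_{h+1}$ every $f$ with $|M^f_j|>1$ or $|C^f_j|>1$.

---

### 3.2 TRAINING AND SELECTION

The first phase of Algorithm 2 treats $q(f)$ as the wealth of $f$. The bets cancel exactly, so no predictor can multiply its wealth by more than $|\mathcal F|$. An accurate predictor gains wealth for as long as the learner's trajectory law differs from its own. The two laws must therefore become close.

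Closeness alone gives only a square-root rate for the loss. The second phase uses it to keep importance weights stable, and selects a predictor at the rate $1/N$.

---

**Algorithm 2** BLOCKWISE RESIDUAL BETTING

*Training.* Let $q_1$ be uniform on $\mathcal F$. For $n=1,\dots,N$:

1. Draw $j$ uniformly from $\{1,\dots,B\}$.
2. Run an episode alongside Algorithm 1 with weights $q_n$. Draw actions from $p_h$ before block $j$, from $\mu$ within it, and from $\rho$ after it.
3. For every $f$, set $X^f_n=(L\,M^f_j-C^f_j)/200$ and $q_{n+1}(f)=q_n(f)(1+X_n^f)$. If block $j$ never started, then $X_n^f=0$.

*Selection.* For $i=1,\dots,N$, draw $n$ uniformly from $\{1,\dots,N\}$ and run $\pi^{q_n}$ for a whole episode. For every $f$, compute

$$R^f_i=\prod_{h=1}^H\frac{\pi_f(a_h|s_h)}{p_h(a_h)},\qquad Y_i^f=\tfrac12(1-L)\big(\min\{R_i^f,2\}-1\big).$$

Return $\hat\pi=\pi_{\hat f}$, where $\hat f$ maximizes $\sum_i\log(1+Y^f_i)$.

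---

### 3.3 THEORETICAL ANALYSIS

We measure the error of a predictor only along the trajectories of its own policy:

$$\mathrm{err}(f)=\mathbb E_{\pi_f}\sum_{h=1}^H\mathrm{Var}_{\mu(s_h)}\big(f(s_h,\cdot)-A(s_h,\cdot)\big).$$

This quantity does not depend on the run of the algorithm.

**Theorem 1.** *Let $G$ be $\Lambda$-smooth for $\mu$, let $\mathcal F$ be any finite class, and let $N\ge2$. In either mode, with probability at least $1-\delta$,*

$$\mathrm{Regret}(\hat\pi)\le\min_{f\in\mathcal F}\Big\{\mathrm{Regret}(\pi_f)+c\Lambda^2\,\mathrm{err}(f)\Big\}+c\,\frac{\Lambda^2B\log(3|\mathcal F|/\delta)}{N}.$$

*If costs are realizable, the minimum is at most $\mathrm{Regret}(\pi_A)$.*

The proof is in Appendix B. Together with Lemma 1, it gives the following excess loss over $\pi_A$ in the realizable case.

| Rule | Mode | Excess loss, in units of $\log(3\lvert\mathcal F\rvert/\delta)/N$ |
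|---|---|---|
| Proximal | multiple | $O(\eta^2\min\{H,\eta\log N\})$ |
| Softmax | multiple | $O(\kappa\eta^2\min\{H,\eta\log N\})$ |
| Safe greedy | single | $O(HK\eta^2)$ |

The first row is (1). Taking $\eta=N^{1/4}$ in the last row gives, for every fixed realizable problem and every reference,

$$\limsup_{N\to\infty}\mathbb E\,\mathrm{Regret}(\hat\pi)\le\mathrm{Regret}(\pi^+).$$

The limiting benchmark thus moves from the reference to a full step of policy iteration beyond it.

## 4 LOWER BOUNDS

The following bounds hold for every algorithm that plays $N$ episodes and returns an arbitrary policy $\hat\pi$. The transitions are deterministic and known, so the bounds apply to bandit structured prediction.

**Theorem 2.** *There are absolute constants $c,\eta_0>0$ with the following property. In each case below, there is a class with $\log|\mathcal F|\le d$ such that every algorithm suffers the stated bound on some realizable instance. In (a) and (b), assume $\eta\ge\eta_0$ and $H\ge2\lceil2\log_2\eta\rceil$.*

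*(a) Let $K=2$, let $\rho$ be uniform, and let $d\ge3\log\eta$. For the proximal and softmax rules,*

$$\mathbb EJ(\hat\pi)-J(\pi_A)\ge c\min\Big\{1,\frac{\eta^2\min\{H,\eta\}\,d}{N\log^4\eta}\Big\}.$$

*(b) Let $3\le K\le e^{\sqrt\eta}$ and $d\ge3\log(HK\eta)$. For the safe greedy rule and a known deterministic reference,*

$$\mathbb EJ(\hat\pi)-J(\pi_A)\ge c\min\Big\{1,\frac{HK\eta^2d}{N\log^3(HK\eta)}\Big\}.$$

*(c) Suppose a reference roll-out reveals only its terminal loss, and $\hat\pi$ cannot call the reference. Let $K\ge2$, $H\ge6$ and $d\ge4\log(HK)$. Even for an optimal reference,*

$$\mathbb EJ(\hat\pi)-J(\rho)\ge c\min\Big\{1,H\sqrt{\frac{Kd}{N\log(HK)}}\Big\}.$$

The proof is in Appendix C. Parts (a) and (b) match the first and last rows of the table up to logarithms. In particular, for long horizons the cubic dependence on $\eta$ is necessary.

The proof of (a) also applies to the benchmark $\pi^+$. Taking $\eta=2^{H/4}$, with $H$ a multiple of four, shows that competing with $\pi^+$ to constant accuracy can require $2^{H/2}/\mathrm{poly}(H)$ episodes when $\log|\mathcal F|=O(H)$. The benchmark must therefore be regularized if the rate is to be polynomial uniformly over problems.

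## 5 RELATED WORK AND DISCUSSION

BRB descends from AggreVaTe (Ross & Bagnell, 2014), LOLS (Chang et al., 2015) and RESLOPE (Daumé et al., 2018). From them it takes learned roll-ins, reference roll-outs and training on a residual loss. Analyses in this family can include a gain over the reference (Cheng et al., 2020; Sekhari et al., 2023). That gain is measured on the states the learner happened to visit, so it does not compare the learner with a fixed improved policy. Viano et al. (2026) match an expert under value realizability, using action queries instead of losses.

The closest benchmark we know is that of Hussing et al. (2024), who improve on an ensemble of policies by value regression. They observe that small estimation errors can ruin a comparison with the exact greedy policy. They therefore compete with the worst approximately greedy policy, at a cost polynomial in $H$. Zhou et al. (2025) use uniform switching times to learn a different benchmark, the KL-regularized optimum. They assume deterministic transitions and a realizable model of the return distribution.

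For our benchmark, the usual combination of uniform switching, online regression on $Q^\rho$ and a plug-in policy gives a bound of order $\Lambda\sqrt{H\log|\mathcal F|/N}$. Theorem 1 squares this bound and replaces $H$ by $B$. Other work on terminal feedback competes with an optimal policy, and pays for the number of states (Lancewicki & Mansour, 2025; Levy et al., 2026) or for coverage (Chen et al., 2025; Ren & Xie, 2026).

Several of our tools are borrowed. Estimating advantages through sums of centered per-step terms is the idea of direct advantage estimation (Pan et al., 2022). The weight update is a form of Prod (Cesa-Bianchi et al., 2007; Gaillard et al., 2014) with sleeping experts (Freund et al., 1997). Foster et al. (2024) use trajectory-level Hellinger distance to avoid horizon factors in imitation learning. The selection score is a clipped, centered version of logarithmic smoothing (Sakhi et al., 2024; see also Ryu et al., 2025). The lower bounds use the averaging argument of Auer et al. (2002). Our contributions are the block construction, its analysis, and the nearly matching rates.

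BRB has limitations. It enumerates $\mathcal F$, whereas RESLOPE calls a contextual bandit oracle, and we do not know an oracle-efficient algorithm with the same rate. It uses the reference at prediction time. Our upper and lower bounds differ by logarithmic factors, and we report no experiments.

## REFERENCES

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

K.-W. Chang, A. Krishnamurthy, A. Agarwal, H. Daumé III, and J. Langford. Learning to search better than your teacher. *ICML*, 2015.

F. Chen, Z. Jia, A. Rakhlin, and T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv preprint, 2025.

C.-A. Cheng, A. Kolobov, and A. Agarwal. Policy improvement via imitation of multiple oracles. *NeurIPS*, 2020.

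H. Daumé III, J. Langford, and A. Sharaf. Residual loss prediction: Reinforcement learning with no incremental feedback. *ICLR*, 2018.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

A. Garsia. *Martingale Inequalities*. Benjamin, 1973.

A. Huang, W. Zhan, T. Xie, J. Lee, W. Sun, A. Krishnamurthy, and D. Foster. Correcting the mythos of KL-regularization. *ICLR*, 2025.

M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Oracle-efficient reinforcement learning for max value ensembles. arXiv:2405.16739, 2024.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

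T. Lancewicki and Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004, 2025.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

S. Mudgal et al. Controlled decoding from language models. *ICML*, 2024.

H.-R. Pan, N. Gürtler, A. Neitz, and B. Schölkopf. Direct advantage estimation. *NeurIPS*, 2022.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.

J. Ryu, J. Kwon, B. Koppe, and K.-S. Jun. Improved offline contextual bandits with second-order bounds: Betting and freezing. arXiv:2502.10826, 2025.

O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335, 2024.

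A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Contextual bandits and imitation learning with preference-based active queries. *NeurIPS*, 2023.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

J. P. Zhou, K. Wang, J. Chang, Z. Gao, N. Kallus, K. Weinberger, K. Brantley, and W. Sun. Q♯: Provably optimal distributional RL for LLM post-training. arXiv:2502.20548, 2025.

## A PROOF OF LEMMA 1

**Proximal and softmax rules.** Fix $s$, and take all moments under $\rho(s)$. Let $w,w'$ be the densities of $G(s,u),G(s,u')$ with respect to $\rho(s)$. They are positive on its support and have mean one. The symmetrized KL divergence

$$I=\mathbb E[(w-w')(\log w-\log w')]$$

is at least the squared Hellinger distance.

For the proximal rule, optimality says that $\eta u+\log w+w$ is constant across actions. Hence

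$$I+\mathbb E(w-w')^2=-\eta\,\mathrm{Cov}(w-w',u-u')\le\mathbb E(w-w')^2+\tfrac{\eta^2}4\mathrm{Var}(u-u'),$$

which gives (3).

For the softmax rule, $\eta u+\log w$ is constant, so $I=-\eta\,\mathrm{Cov}(w-w',u-u')$. Since $w,w'\le\kappa$, we have $\mathbb E(w-w')^2\le\kappa I$. Cauchy–Schwarz then gives $I\le\kappa\eta^2\mathrm{Var}(u-u')$.

The softmax rule minimizes $\eta\langle p,u\rangle+\mathrm{KL}(p\|\rho(s))$. For either rule, comparing the minimizer at $u=A(s,\cdot)$ with $p=\rho(s)$ gives

$$\mathrm{KL}(\pi_A(s)\|\rho(s))\le-\eta\langle\pi_A(s),A(s,\cdot)\rangle.$$

By (2), the left side of (4) is at most $\eta(V^\rho(s)-V^{\pi_A}(s))\le\eta$. Averaging over the first state and using the chain rule for KL gives the bound on $J(\pi_A)$.

**Safe greedy rule.** Write $\sqrt G=x/\|x\|_2$, where $x(a)^2=\rho(a|s)+(e^{\eta v(a)}-1)^2/K$. Note that $\|x\|_2\ge1$. Let $\omega=\max(u-u')-\min(u-u')$. Parametrize the segment from $u$ to $u'$ by $[0,1]$. Almost everywhere along it, $|\dot v(a)|\le\omega$, and so

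$$|\dot x(a)|\le\eta\omega\, e^{\eta v(a)}/\sqrt K\le\eta\omega\,(K^{-1/2}+x(a)).$$

Thus $x/\|x\|_2$ has speed at most $\|\dot x\|_2/\|x\|_2\le2\eta\omega$. Since $\omega^2\le2K\,\mathrm{Var}_{\rm unif}(u-u')$, inequality (3) holds with $\Lambda^2=8K\eta^2$.

At $u=A(s,\cdot)$, the rule mixes $\rho(s)$, which has mean advantage zero, with actions of negative advantage. By (2), $J(\pi_A)\le J(\rho)$. If $\min_aA(s,a)<0$, the rule converges to the uniform distribution on the minimizers as $\eta\to\infty$. Otherwise it equals $\rho(s)$, which is then already greedy. ∎

## B PROOF OF THEOREM 1

### B.1 TWO STANDARD TOOLS

**Lemma 2.** *Let $x_1,\dots,x_N\in[-\frac12,\frac12]$ be adapted, and let $\mathbb E_i$ condition on the past before $x_i$. Each of the following two inequalities holds with probability at least $1-\delta$:*

$$\sum_i\mathbb E_i[x_i-2x_i^2]-\log\tfrac1\delta\;\le\;\sum_i\log(1+x_i)\;\le\;\sum_i\mathbb E_ix_i+\log\tfrac1\delta.$$

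*Proof.* We have $1+t\le e^t$, and $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$. So $\prod_i(1+x_i)^{-1}e^{\mathbb E_i[x_i-2x_i^2]}$ and $\prod_i(1+x_i)e^{-\mathbb E_ix_i}$ are nonnegative supermartingales started at one. Apply Markov's inequality. ∎

Let $\mathcal H_h$ be the history of an episode up to and including $s_h$.

**Lemma 3.** *Let two policies have action distributions $p_h,p'_h$, and put $W_h=\prod_{k\le h}p'_k(a_k)/p_k(a_k)$. Let $\sigma\in\{1,\dots,H\}$ be such that the event $\{\sigma\ge h\}$ is determined by $\mathcal H_h$ and implies $W_{h-1}\le e$. Under the first policy, $\psi=2-2\,\mathbb E\sqrt{W_\sigma}$ satisfies*

$$\mathbb E(\sqrt{W_\sigma}-1)^2\le\psi\le2\,\mathbb E\sum_{h\le\sigma}\mathrm{hel}^2(p_h,p_h'),\qquad\Pr(|\log W_\sigma|>1)\le7\psi.$$

*Proof.* The first inequality follows from $\mathbb EW_\sigma\le1$. For the second, sum the identity

$$2\,\mathbb E\big[\sqrt{W_{h-1}}-\sqrt{W_h}\mid\mathcal H_h\big]=\sqrt{W_{h-1}}\,\mathrm{hel}^2(p_h,p'_h)$$

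over $h\le\sigma$. The last is Markov's inequality, because $|\log w|>1$ implies $(\sqrt w-1)^2>1/7$. ∎

### B.2 THE BET ON ONE BLOCK

Fix positive weights $q$ and a predictor $f$. Let $P_j$ and $\mathbb E_j$ refer to a training episode with chosen block $j$. Variances and covariances at step $h$ are taken under $\mu(s_h)$, with $f$ and $A$ evaluated at $s_h$.

Let $I_h$ indicate that step $h$ lies in block $j$ and $f\in\mathcal F_h$. It is determined by $\mathcal H_h$. Define nonnegative $x_h,y_h,\varepsilon_h$ by

$$x_h^2=I_h\mathrm{Var}(f-u_h),\qquad y_h^2=I_h\mathrm{Var}(A),\qquad\varepsilon_h^2=I_h\mathrm{Var}(f-A).$$

Put $D_j=\mathbb E_j\sum_hx_h^2$ and $\Delta_j=\mathbb E_j\sum_h\varepsilon_h^2$. Write $M,C$ for the final values of $M^f_j,C^f_j$, and let $X=X^f=(LM-C)/200$.

**Lemma 4.** *We always have $|X|\le\frac12$ and $\sum_{f'}q(f')X^{f'}=0$. Moreover,*

$$\mathbb E_j[M^2+C^2]\le11D_j+3\Delta_j,\qquad\mathbb E_j[X-2X^2]\ge\frac{D_j/4-\Delta_j}{200}.$$

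*Proof.* **Range and cancellation.** One step changes $M$ by at most $4$ and $C$ by at most $2$. By line 6 of Algorithm 1, both have absolute value at most one before any update. Hence $|M|\le5$, $|C|\le3$ and $|X|\le\frac12$.

The definition of $u_h$ gives $\sum_{f'\in\mathcal F_h}q(f')g^{f'}_h=0$. Both statistics are linear in the vectors $g_h^{f'}$, so the bets cancel.

**Mean.** Put $g_h=g_h^f$ when $I_h=1$, and $g_h=0$ otherwise. When $I_h=1$, the action $a_h$ is drawn from $\mu$, and in both modes all later actions are drawn from $\rho$. Therefore $\mathbb E_j[L\mid\mathcal H_h,a_h]=Q^\rho(s_h,a_h)$. Since $g_h$ is centered, $\mathbb E_j[Lg_h(a_h)\mid\mathcal H_h]=\mathrm{Cov}(A,g_h)$. It follows that

$$\mathbb E_j[LM-C]=\mathbb E_j\sum_h\mathrm{Cov}(A-u_h,g_h)\ge\mathbb E_j\sum_h(x_h^2-\varepsilon_hx_h)\ge\tfrac12(D_j-\Delta_j).\tag{5}$$

**Second moments.** The terms $g_h(a_h)$ are martingale differences, so $\mathbb E_jM^2=D_j$. To bound $C$, we first claim that whenever $I_h=1$,

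$$\mathbb E_j\Big[\sum_{k\ge h}y_k^2\,\Big|\,\mathcal H_h\Big]\le\tfrac14.\tag{6}$$

In single-deviation mode the sum has one term, the variance of $Q^\rho(s_h,\cdot)\in[0,1]$. In multiple-deviation mode, $\rho$ acts from step $h$ onward. The variables $A(s_k,a_k)$ are then among the orthogonal increments of the Doob martingale of $L$. Their second moments sum to at most $\mathrm{Var}(L\mid\mathcal H_h)\le\frac14$, which proves (6).

The next step is a classical argument for martingales of bounded mean oscillation (see Garsia, 1973). Let $S_h=\sum_{k\le h}x_ky_k$. Summation by parts and (6) give

$$\mathbb E_j\sum_hS_h^2y_h^2=\mathbb E_j\sum_h(S_h^2-S_{h-1}^2)\sum_{k\ge h}y_k^2\le\tfrac14\mathbb E_jS_H^2.$$

Since $S_H^2\le2\sum_hS_hx_hy_h$, Cauchy–Schwarz yields $\mathbb E_jS_H^2\le(D_j\,\mathbb E_jS_H^2)^{1/2}$. Thus $\mathbb E_jS_H^2\le D_j$.

Writing $u_h=A+(f-A)-(f-u_h)$ shows that $|C|\le S_H+T$, where $T=\frac12\sum_h(3x_h^2+\varepsilon_h^2)$. Because $|C|\le3$,

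$$C^2\le|C|S_H+3T\le\tfrac12C^2+\tfrac12S_H^2+3T.$$

Hence $\mathbb E_jC^2\le10D_j+3\Delta_j$, which proves the first moment bound in the lemma. It also gives $\mathbb E_j(LM-C)^2\le22D_j+6\Delta_j$. Combining this with (5),

$$200\,\mathbb E_j[X-2X^2]\ge0.28D_j-0.56\Delta_j.\qquad∎$$

### B.3 FROM BLOCKS TO TRAJECTORIES

Keep $q$ and $f$ fixed. Abbreviate $\hat P=P_{\pi^q}$, $P_f=P_{\pi_f}$ and $P_A=P_{\pi_A}$. In multiple-deviation mode, let $Z^*$ be the product of $\pi_A(a_h|s_h)/\rho(a_h|s_h)$ over a block. Call the block *costly* if $|\log Z^*|\ge1$.

**Lemma 5.** *In multiple-deviation mode, the $P_A$-probability of at least $k\lceil6b\rceil$ costly blocks is at most $2^{-k}$.*

*Proof.* The function $\varphi(z)=\log z+1/z-1$ is nonnegative, and it is at least $1/e$ when $|\log z|\ge1$.

Condition on the history at the first state of a block. Membership of a step in the block is decided before its action is drawn. So, under $P_A$, we have $\mathbb E[1/Z^*]\le1$, and $\mathbb E\log Z^*$ equals the expected sum of $\mathrm{KL}(\pi_A(s_h)\|\rho(s_h))$ over the block. By Markov's inequality for $\varphi(Z^*)$, the probability that the block is costly is at most $e$ times this expected sum.

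By (4), the expected number of costly blocks from the start of any block onward is at most $eb$. The conditional probability of at least $\lceil6b\rceil$ of them is therefore at most $\frac12$. Apply this $k$ times, restarting after every $\lceil6b\rceil$ costly blocks. ∎

**Lemma 6.** *In either mode, $\sum_{j\le B}\Delta_j\le e^6\,\mathrm{err}(f)$ and*

$$\mathrm{hel}^2(\hat P,P_f)\le c\Big(\Lambda^2\sum_{j\le B}D_j+\Lambda^2\,\mathrm{err}(f)+\frac1N\Big).$$

*Proof.* Let $W_h=\prod_{k\le h}\pi_f(a_k|s_k)/p_k(a_k)$. Consider a history $\mathcal H_h$ at which the block is $j$ and $f$ is active. Its probability ratio $\hat P/P_j$ is the current value of $Z$, which lies in $[e^{-5},e^5]$. Its ratio $P_f/\hat P$ is $W_{h-1}\in[e^{-1},e]$. So $P_j\le e^6P_f$ on such histories. Each history belongs to one block, and summing gives the first claim.

Let $\sigma\le H$ be the last step at which $f$ is active, and put $\psi=2-2\,\hat{\mathbb E}\sqrt{W_\sigma}$. Lemma 3, smoothness, and the bound $\hat P\le e^5P_j$ on the same histories give

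$$\psi\le2e^5\Lambda^2\sum_{j\le B}D_j.\tag{7}$$

Using $2\sqrt w\le(\sqrt w-1)^2+3$, we obtain

$$\mathrm{hel}^2(\hat P,P_f)=2-2\,\hat{\mathbb E}\sqrt{W_H}\le\psi+2\,\hat{\mathbb E}\big[\sqrt{W_\sigma}\,\mathbf 1\{\sigma<H\}\big]\le2\psi+3\hat P(\sigma<H).\tag{8}$$

We split the event $\{\sigma<H\}$ according to the line of Algorithm 1 that first removes $f$.

*Line 4.* By Lemma 3, this event has probability at most $7\psi$.

*Line 6.* Suppose the removal occurs in block $j$. The block did not end, so $Z\le e^5$ even after including the last action. The statistics of $f$ never change again, and they satisfy $M^2+C^2>1$. By Lemma 4 and Markov's inequality, the total probability is at most $e^5\sum_j(11D_j+3\Delta_j)$.

*Line 5.* Call this event $E$. It is empty if $B=H$, so assume multiple-deviation mode with $B=\lceil6b\rceil\lceil\log_2N\rceil$. On $E$ we have $|\log W_h|\le1$ for all $h\le\sigma$. The event is determined by the trajectory through $a_\sigma$, so $\hat P(E)\le eP_f(E)$.

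Let $U_h=\prod_{k\le h}\pi_A(a_k|s_k)/\pi_f(a_k|s_k)$. Apply Lemma 3 to $\pi_f$ and $\pi_A$, stopping at the first $h$ with $|\log U_h|>1$, or at $H$ if there is none. With (3), this gives

$$P_f\big(\max_h|\log U_h|>1\big)\le14\Lambda^2\,\mathrm{err}(f).$$

On the remaining trajectories, $P_f\le eP_A$. If such a trajectory lies in $E$, then each of its first $B$ blocks ends with $|\log Z|>5$. For such a block, consisting of steps $h+1,\dots,h'$,

$$Z^*=Z\cdot\frac{W_{h'}}{W_h}\cdot\frac{U_{h'}}{U_h},\qquad\text{so}\qquad|\log Z^*|>5-2-2=1.$$

All $B$ blocks are therefore costly. By Lemma 5,

$$\hat P(E)\le14e\Lambda^2\,\mathrm{err}(f)+e^2/N.$$

Substitute these three bounds and (7) into (8). The first claim and $\Lambda\ge1$ complete the proof. ∎

### B.4 COMPLETING THE PROOF

Fix $f\in\mathcal F$, and put $\iota=\log(3|\mathcal F|/\delta)$.

**Training.** By Lemma 4, every $q_n$ is a positive probability vector. Hence

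$$\sum_n\log(1+X_n^f)=\log\frac{q_{N+1}(f)}{q_1(f)}\le\log|\mathcal F|.$$

Let $D_{n,j},\Delta_{n,j}$ be the quantities of §B.2 for $q=q_n$. The block index is uniform, so Lemmas 2 and 4 give, with probability at least $1-\delta/3$,

$$\frac1{200B}\sum_n\sum_{j\le B}\big(D_{n,j}/4-\Delta_{n,j}\big)\le\iota.$$

By both parts of Lemma 6,

$$\Psi:=\frac1N\sum_n\mathrm{hel}^2(P_{\pi^{q_n}},P_f)\le c\Lambda^2\Big(\mathrm{err}(f)+\frac{B\iota}N\Big).\tag{9}$$

**Selection.** Condition on the training phase. The selection episodes are then independent and identically distributed. For $f'\in\mathcal F$, let

$$\Gamma_{f'}=\frac1N\sum_nJ(\pi^{q_n})-J(\pi_{f'}),\qquad m_{f'}=1-\mathbb ER^{f'}.$$

The number $m_{f'}\ge0$ is the average mass that $\pi_{f'}$ places outside the support of the sampling policy. Therefore

$$\Gamma_{f'}-m_{f'}\le\mathbb E\big[(1-L)(R^{f'}-1)\big]\le\Gamma_{f'}.$$

In particular, $\mathbb EY^{f'}\le\Gamma_{f'}/2$ for every $f'$.

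For the fixed $f$, we have $\Psi=\mathbb E(\sqrt{R^f}-1)^2+m_f$. For all $r\ge0$,

$$(r-2)_++(\min\{r,2\}-1)^2\le6(\sqrt r-1)^2.$$

Indeed, the left side divided by $(\sqrt r-1)^2$ equals $(\sqrt r+1)^2$ for $r\le2$ and $(\sqrt r+1)/(\sqrt r-1)$ for $r\ge2$. Consequently,

$$\mathbb E\big[Y^f-2(Y^f)^2\big]\ge\tfrac12\Big(\Gamma_f-m_f-6\,\mathbb E(\sqrt{R^f}-1)^2\Big)\ge\tfrac12\Gamma_f-3\Psi.$$

Apply the upper bound of Lemma 2 to every $f'$ at level $\delta/(3|\mathcal F|)$. Apply its lower bound to $f$ at level $\delta/3$. With probability at least $1-2\delta/3$,

$$\tfrac N2\Gamma_{\hat f}+\iota\ge\sum_i\log(1+Y_i^{\hat f})\ge\sum_i\log(1+Y_i^f)\ge\tfrac N2\Gamma_f-3N\Psi-\iota.$$

Thus $J(\hat\pi)\le J(\pi_f)+6\Psi+4\iota/N$. Combine this with (9). The constants do not depend on $f$, so we may take $f$ to be the nonrandom minimizer in the theorem.

Under realizability, some $f$ has $\mathrm{err}(f)=0$ and, by (3), $\pi_f=\pi_A$. ∎

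## C PROOF OF THEOREM 2

### C.1 A COMMON TESTING ARGUMENT

Each construction uses a fixed tree and a finite set $\mathcal Z$ of hidden parameters. Short paths are padded with steps that have no effect. An episode makes one *query* $x$: a leaf or, in part (c), the node at which the reference takes over. It returns a Bernoulli loss with mean $\theta_z(x)\in[\frac18,\frac78]$. We require two properties.

- Some function $\theta_0$ with values in $[0,1]$ satisfies $\frac1{|\mathcal Z|}\sum_z(\theta_z(x)-\theta_0(x))^2\le\nu$ for all $x$.
- Each $z$ has a set of *good* leaves, and each leaf is good for at most an eighth of the parameters.

Form an MDP from $S=\lfloor d/\log|\mathcal Z|\rfloor$ copies of the tree, with independent uniform parameters $z_1,\dots,z_S$. An episode starts in each copy with probability $p\le1/S$. With the remaining probability, it starts in a state whose loss is constant. Let $\mathcal F$ consist of the advantage functions of these instances. Then $\log|\mathcal F|\le d$, and every instance is realizable.

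**Lemma 7.** *If $Np\nu\le1/320$, then in each copy the returned policy reaches a good leaf with probability at most $\frac14$, averaged over the parameters and the training data.*

*Proof.* Fix a copy and the parameters of all other copies. Let $\mathbb P_z$ be the joint law of the training data and the leaf that the returned policy reaches in this copy. Define $\mathbb P_0$ by using $\theta_0$ instead.

The KL divergence from $\mathrm{Ber}(\theta_0)$ to $\mathrm{Ber}(\theta_z)$ is at most $10(\theta_0-\theta_z)^2$. The copy is visited $Np$ times in expectation. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ is at most $10Np\nu\le1/32$. Pinsker's and Jensen's inequalities bound the average total variation by $\frac18$. Under $\mathbb P_0$, the average probability of a good leaf is at most $\frac18$. ∎

In parts (a) and (b), each parameter has its own single good leaf, of mean $\frac18$. All other leaves have mean at least $\frac38$, and $\pi_A$ reaches the good leaf with probability at least $\frac{15}{16}$. Take $p=\min\{1/S,1/(320N\nu)\}$. In each copy, the learner's average loss is at least $\frac5{16}$, while that of $\pi_A$ is at most $\frac3{16}$. So on some instance,

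$$\mathbb EJ(\hat\pi)-J(\pi_A)\ge\frac{Sp}8=\frac18\min\Big\{1,\frac S{320N\nu}\Big\}.\tag{10}$$

In both parts, let $\ell=\lceil2\log_2\eta\rceil$. The gaps $\gamma$ chosen below satisfy $2^{-\ell}\le\gamma^2$. They also satisfy $(\ell+1)\gamma\le\frac18$ once $\eta_0$ is large enough.

### C.2 PART (a)

Let $\gamma=(2+\log\eta)/\eta$ and $m=\min\{H-\ell,\lfloor1/(8\gamma)\rfloor\}$. The tree has a corridor of $m$ nodes. At node $i$, the agent either passes onward or enters room $i$, a complete binary tree of depth $\ell$. Passing the last node gives mean loss $\frac12$. Under $\theta_0$, every leaf of room $i$ has mean

$$t_i=\tfrac12+(m-i+2)\gamma\le\tfrac34.$$

A parameter $z=(i,w)$, with $w\in\{0,1\}^\ell$, changes only room $i$. The leaf $w$ is good. A leaf whose longest common prefix with $w$ has length $k<\ell$ has mean $t_i-(3+k)\gamma\ge\frac38$.

**The benchmark finds the good leaf.** Under $\theta_0$, backward induction shows that passing node $i'$ has reference value $t_{i'}-2\gamma$. Under $\theta_z$, passing only becomes cheaper at nodes $i'<i$. At node $i$, the value of passing is unchanged, and entering has value at most $t_i-3\gamma$. At depth $k$ along $w$, the wrong child has value $t_i-(3+k)\gamma$, and the right child has value at most $t_i-(4+k)\gamma$.

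So every action on the path to the good leaf is better than its alternative by at least $\gamma$. The softmax rule takes the worse action with probability at most $e^{-\eta\gamma}$. For the proximal rule, let $w_+$ and $w_-$ be the densities of the better and worse actions. Both lie in $(0,2)$, and the optimality condition in Appendix A gives $\log(w_+/w_-)\ge\eta\gamma-2$.

Under either rule, the error probability per step is at most $1/\eta$. The total error probability is at most $(m+\ell)/\eta\le1/(4\gamma\eta)\le\frac1{16}$.

**Each query carries little information.** For a fixed leaf in a room, a uniform $z$ selects that room with probability $1/m$. Given this, the common prefix has length $k<\ell$ with probability $2^{-k-1}$, and the leaf is good with probability $2^{-\ell}$. Since $\sum_{k\ge0}2^{-k-1}(3+k)^2=18$, we may take $\nu=19\gamma^2/m$.

Finally, $|\mathcal Z|=m2^\ell\le\eta^3$ and $m\ge c\min\{H,\eta\}/\log\eta$. Substituting into (10) proves (a). The greedy policy $\pi^+$ reaches the good leaf surely, so the same bound holds against it.

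### C.3 PART (b)

Let $\gamma=\log(1+K\eta)/\eta$ and $m=H-\ell\ge H/2$. The reference always plays action $0$. At each of $m$ corridor nodes, action $0$ passes onward, and each other action enters its own room. Passing the last node ends the episode.

Inside a room, actions $1$ and $2$ append a symbol to an initially empty word. Any other action ends the episode, as does reaching length $\ell$.

Set $\theta_0\equiv\frac12$. A parameter selects one of the $m(K-1)$ rooms and a word $w\in\{1,2\}^\ell$, and changes only that room. The leaf $w$ is good. A leaf whose word has a longest common prefix of length $k<\ell$ with $w$ has mean $\frac12-(1+k)\gamma$.

At earlier corridor nodes all advantages are zero, so $\pi_A$ passes. At each of the remaining $\ell+1$ nodes on the path to the good leaf, only the correct action has negative advantage, and that advantage is at most $-\gamma$. The safe greedy rule misses it with probability at most

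$$K/(e^{\eta\gamma}-1)^2=1/(K\eta^2).$$

The total error probability is at most $\frac1{16}$.

For any fixed word, the common prefix with a uniform $w$ has length at least $k$ with probability at most $2^{-k}$. Since $\sum_{k\ge0}2^{-k-1}(1+k)^2=6$, we may take $\nu=7\gamma^2/(m(K-1))$. As $|\mathcal Z|\le(HK\eta)^3$, inequality (10) proves (b).

### C.4 PART (c)

Use the complete $K$-ary tree of depth $H$. Let $t=3+\lceil2\log_KH\rceil$, and let $\mathcal Z$ be the set of action sequences with period $t$. Then $|\mathcal Z|=K^t\le(HK)^4$. Under parameter $z$, the reference plays $z_h$ at step $h$.

For a node $x$ of depth $|x|$, let $r_z(x)$ be the number of consecutive final actions of $x$ that agree with $z$. Put

$$\theta_z(x)=\tfrac14+\gamma\big(|x|-r_z(x)\big),\qquad\theta_0(x)=\tfrac14+\gamma|x|,\qquad\gamma=\min\Big\{\frac1{2H},\sqrt{\frac{KS}{2240N}}\Big\}.$$

The reference's action leaves $\theta_z$ unchanged, and every other action increases it. So the reference is optimal, its roll-out from $x$ has mean $\theta_z(x)$, and $J(\rho)=\frac14$.

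For uniform $z$, we have $\Pr(r_z(x)\ge k)\le K^{-\min\{k,t\}}$. Hence

$$\mathbb E\,r_z(x)^2\le\sum_{k\ge1}(2k-1)K^{-k}+H^2K^{-t}\le7/K,$$

and we may take $\nu=7\gamma^2/K$.

Call a leaf good if $r_z\ge H/2$. Each leaf is good for at most a fraction $K^{-3}\le\frac18$ of the parameters, so Lemma 7 applies with $p=1/S$. Every leaf that is not good has excess loss at least $\gamma H/2$. The average excess loss is therefore at least $3\gamma H/8$, which proves (c). ∎
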